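# On the Amount of Scaling that the BFGS Method Tolerates on Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-scaling BFGS method multiplies its inverse Hessian approximation by a factor $\gamma_i$ before each update. Brodlie asserted that Powell's global convergence theorem survives whenever the factors stay in a fixed interval $[\gamma_{\min},\gamma_{\max}]$, and Schnabel doubted this. We show that the assertion is false, and locate the point at which it breaks down.

Let $f$ be twice continuously differentiable and strongly convex on $R^n$, and let a Wolfe line search have relative slope tolerance $\sigma\in(0,1)$. With a constant factor $\gamma<1$, the R-factor of the method is at most $(1+\sigma)\gamma^{-(n-1)/2}-1$. Quadratic examples show that the resulting threshold is asymptotically exact: the critical constant factor satisfies $\gamma^n\to((1+\sigma)/2)^2$ as $n\to\infty$. For varying bounded factors, Brodlie's assertion holds on such $f$ if $\gamma_{\min}\ge 1-c(\sigma)/n$, or if the line search is accurate enough.

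On the same functions, BFGS converges linearly under arbitrary persistent relative perturbations of its matrices, provided their mean size is below a level depending only on $\sigma$. Convergence is R-superlinear if that mean tends to zero and unit steps are tried first.

## 1. Introduction

We study the global behavior of self-scaling quasi-Newton methods for

$$\min_{x\in R^n}f(x),\qquad n\ge2. \tag{1.1}$$

Write $g_i=\nabla f(x_i)$, $s_i=x_{i+1}-x_i$ and $y_i=g_{i+1}-g_i$. From a symmetric positive definite $H_0$, the self-scaling BFGS method of Oren and Luenberger [11] sets

$$x_{i+1}=x_i-\lambda_iH_ig_i, \tag{1.2}$$

$$H_{i+1}=\gamma_i\Big(I-\frac{s_iy_i^T}{s_i^Ty_i}\Big)H_i\Big(I-\frac{y_is_i^T}{s_i^Ty_i}\Big)+\frac{s_is_i^T}{s_i^Ty_i}, \tag{1.3}$$

with $\gamma_i>0$. The choice $\gamma_i=1$ is the BFGS update. The step length $\lambda_i>0$ obeys the Wolfe conditions

$$f(x_{i+1})\le f(x_i)+\beta_1g_i^Ts_i,\qquad \sigma_i:=\frac{g_{i+1}^Ts_i}{g_i^Ts_i}\le\beta_2, \tag{1.4}$$

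where $0<\beta_1<\beta_2<1$ and $\beta_1<1/2$. The strong Wolfe conditions also require $|\sigma_i|\le\beta_2$.

Powell [12] proved that BFGS is globally convergent on smooth convex functions with bounded level sets. Schnabel [14] extended this to (1.3) when the products $\gamma_0\cdots\gamma_i$ stay between positive constants. He also reported Brodlie's statement [3] that it is enough to bound the individual factors, and he doubted it. Nocedal and Yuan [10] later proved global convergence for one of Oren and Luenberger's formulas for $\gamma_i$, and Al-Baali [1] treated a class with $\gamma_i\ge1$. These results do not decide Brodlie's statement.

The underlying question is how much continual interference the BFGS update can correct. Powell's proof controls the trace of $H_i^{-1}$, as do the analysis of Byrd and Nocedal [4] and the complexity bounds in [6,7]. Factors below 1 can inflate this trace geometrically, so a different argument is needed.

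Our convergence theorems use the following hypothesis, which holds for every strongly convex $C^2$ function.

**Assumption A** The function $f$ is convex and twice continuously differentiable, the set $D=\{x:f(x)\le f(x_0)\}$ is bounded, and $\nabla^2f$ is positive definite on $D$. The steps obey (1.4), and $\sigma\in(0,1)$ satisfies $\limsup|\sigma_i|\le\sigma$.

We show below that $\sigma=\max\{\beta_2,1-2\beta_1\}$ always qualifies. Under the strong conditions, so does $\sigma=\beta_2$.

Our main result concerns a constant factor $\gamma<1$. Under Assumption A the method converges to the minimizer $x_*$ if

$$\gamma^{\,n-1}>\Big(\frac{1+\sigma}{2}\Big)^2. \tag{1.5}$$

It can fail on a strictly convex quadratic if $\sigma^2\ge1-\gamma$ and

$$\gamma^{\,n-2}\le\Big(\frac{1+\tilde\sigma}{2}\Big)^2,\qquad \tilde\sigma=\sqrt{\sigma^2-(1-\gamma)}. \tag{1.6}$$

For example, take $\gamma=0.999$ and the strong conditions with $\beta_2=0.9$. Convergence is guaranteed for $n\le103$, whatever the conditioning of $f$ and $H_0$. It can fail for every $n\ge106$.

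Section 2 proves (1.5), along with theorems for varying factors and for arbitrary perturbations of the update. Section 3 proves (1.6), and shows that under a somewhat stronger condition failure is typical. Section 4 shows that sufficiently accurate line searches restore Brodlie's statement under Assumption A. Section 5 discusses the scalings used in practice, and Section 6 summarizes.

Throughout, $B_i=H_i^{-1}$, $\|\cdot\|$ is the $\ell_2$ norm, and we assume that no $g_i$ vanishes. The R-factor of a run is $\limsup\|x_i-x_*\|^{1/i}$.

## 2. Sufficient conditions for global convergence of self-scaling methods

Define

$$A_i=\nabla^2f(x_i),\quad G_i=\int_0^1\nabla^2f(x_i+ts_i)\,dt,\quad w_i=g_i^TH_ig_i,\quad \alpha_i=\frac{s_i^TB_is_i}{s_i^Ty_i}.$$

Then $y_i=G_is_i$ and $\lambda_i=(1-\sigma_i)\alpha_i$. On a quadratic, $\alpha_i$ is the exact step length. Conditions (1.4) give

$$f(x_i)-f(x_{i+1})\ge\beta_1(1-\beta_2)\alpha_iw_i. \tag{2.1}$$

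Under Assumption A we have $mI\preceq\nabla^2f\preceq LI$ on $D$ for some $m,L>0$. Descent forces $-g_i^Ts_i\ge m\|s_i\|^2/2$, so (1.4) gives $s_i\to0$. By uniform continuity, $G_i-A_i$ and $G_i-A_{i+1}$ tend to zero, and

$$f(x_{i+1})-f(x_i)=g_i^Ts_i+(\tfrac12+o(1))s_i^Ty_i.$$

Hence $\sigma_i\ge2\beta_1-1-o(1)$, which justifies the value of $\sigma$ given above. Since $f(x_i)$ decreases, $\liminf\|g_i\|=0$ implies $x_i\to x_*$.

Our analysis follows two polynomials. For positive definite $A,B$ and $g\ne0$, let

$$q(\tau)=\frac{\det(A+\tau B)}{\det A},\qquad p(\tau)=q(\tau)\,g^T(A+\tau B)^{-1}g.$$

They are invariant under linear changes of variables. They have nonnegative coefficients and degrees $n$ and $n-1$.

**Lemma 2.1** Let $s=-\lambda B^{-1}g$ with $\lambda>0$, and let $y=As$ and $g^+=g+y$. Let $B^+$ be the BFGS update of $B$, and let $p^+,q^+$ be the polynomials of $(A,B^+,g^+)$. Put

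$$w=g^TB^{-1}g,\quad \alpha=\frac{s^TBs}{s^Ty},\quad \hat\sigma=\frac{s^Tg^+}{s^Tg},\quad r=q-\frac{\tau p}{w}.$$

Then

$$q^+=(1+\tau)r,\qquad p^+=(1+\tau)p-(1+\tau-\hat\sigma^2)\,\alpha wr. \tag{2.2}$$

Moreover $0<\alpha wr\le p$ for $\tau\ge0$, and $\det B^+=\det B/\alpha$.

**Proof:** Take $A=I$, and let $u=s/\|s\|$ and $P=B-gg^T/w$. Then $P\succeq0$, $Pu=0$, $B^+=P+uu^T$ and $(g^Tu)^2=\alpha w$.

For any $X$, the function $t\mapsto\det(X+tgg^T)$ is affine with slope $g^T\operatorname{adj}(X)g$. Therefore

$$\det(I+\tau P)=r,\qquad g^T\operatorname{adj}(I+\tau P)g=p.$$

Let $p_1$ be the polynomial $p$ formed on $u^\perp$ from the restriction of $P$ and the projection of $g$. Splitting off the direction $u$ gives $p=\alpha wr+p_1$.

The step multiplies $g^Tu$ by $\hat\sigma$, and the update changes the eigenvalue along $u$ from 0 to 1. Neither changes anything on $u^\perp$. Thus

$$q^+=(1+\tau)r,\qquad p^+=\hat\sigma^2\alpha wr+(1+\tau)p_1,$$

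which is (2.2). The inequality follows from $p_1\ge0$. The coefficient of $\tau^{n-1}$ in $p=\alpha wr+p_1$ gives the determinant formula. ∎

In coordinates with $G_i=I$, and with $\Pi=I-uu^T$, update (1.3) reads

$$H_{i+1}=\gamma_i\Pi H_i\Pi+uu^T,\qquad B_{i+1}=P/\gamma_i+uu^T. \tag{2.3}$$

In particular,

$$\det H_{i+1}=\gamma_i^{\,n-1}\alpha_i\det H_i. \tag{2.4}$$

We measure the distance between positive definite matrices by $d(X,Y)=\sum_j|\log t_j|$, where the $t_j$ are the eigenvalues of $X^{-1}Y$. We also put

$$V=p(1),\qquad \Psi=\frac{\det(A+B)^2}{4^n\det A\det B}.$$

Note that $V\ge p(0)=g^TA^{-1}g$ and $\Psi\ge1$. The quantity $\frac12\log\Psi$ is the S-divergence [15]. Related log-determinant potentials were used in local quasi-Newton analysis by Rodomanov and Nesterov [13].

**Lemma 2.2** If $A$ or $B$ is replaced by a matrix at distance $d$, then $\log\Psi$, $\log p(\tau)$ and $\log q(\tau)$ each change by at most $d$, for every $\tau>0$.

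**Proof:** Diagonalize the old and new matrices simultaneously, and change one diagonal entry at a time. Both $\det(A+\tau B)$ and $g^T\operatorname{adj}(A+\tau B)g$ are affine functions of that entry, nonnegative on $[0,\infty)$. Multiplying the entry by $t$ therefore multiplies each by a factor between $1$ and $t$. It multiplies the determinant of the altered matrix by $t$. So $p$, $q$ and $\Psi$ are multiplied by factors between $1/t$ and $t$. ∎

Now consider any *perturbed BFGS method*. By this we mean iteration (1.2) with arbitrary positive definite matrices $H_i$. Let $\delta_i$ be the distance from $H_{i+1}$ to the BFGS update of $H_i$. By (2.3), self-scaling has

$$\delta_i=(n-1)|\log\gamma_i|. \tag{2.5}$$

Let $\nu_i=(g_i^TA_i^{-1}g_i)^{1/2}$ and

$$\ell_k=d(B_0,A_0)+\sum_{i<k}\big[\delta_i+d(A_i,G_i)+d(G_i,A_{i+1})\big].$$

**Theorem 2.3** Suppose that $\nabla^2f$ is continuous and positive definite along the steps of a perturbed BFGS method. Then, for arbitrary positive step lengths and every $\rho\in(0,1]$,

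$$\nu_k\le 2^{n/2}\,e^{\ell_k/\rho^2}\,\nu_0\prod_{i<k}\max\{\rho,|\sigma_i|\}. \tag{2.6}$$

**Proof:** Apply Lemma 2.1 to $(G_i,B_i,g_i)$ at $\tau=1$, and put

$$\phi_i=\frac{p}{w_iq}\in(0,1),\qquad \xi_i=\frac{\alpha_iw_ir}{p}=\frac{\alpha_i(1-\phi_i)}{\phi_i}\in(0,1].$$

Then

$$\frac{V^+}{V}=2-(2-\sigma_i^2)\xi_i,\qquad \frac{\Psi^+}{\Psi}=4\phi_i(1-\phi_i)\xi_i\le\xi_i. \tag{2.7}$$

Let $b=2/\rho^2-1$. The function $\xi^b(2-(2-\rho^2)\xi)$ has derivative $2b\xi^{b-1}(1-\xi)$, so it is at most $\rho^2$ on $[0,1]$. Hence the step and its BFGS update multiply $V\Psi^b$ by at most $\max\{\rho^2,\sigma_i^2\}$.

Start from $(A_0,A_0,g_0)$, where $V=2^{n-1}\nu_0^2$ and $\Psi=1$. We reach $(A_k,B_k,g_k)$ by $k$ such steps, together with replacements of matrices whose distances sum to $\ell_k$. By Lemma 2.2, the replacements multiply $V\Psi^b$ by at most $e^{(b+1)\ell_k}$. The final value of $V\Psi^b$ is at least $\nu_k^2$. ∎

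Put $e_i=-\log(4\phi_i(1-\phi_i)\xi_i)\ge0$. Following $\Psi$ alone through this proof gives the first inequality below. The second follows from $\alpha_i=\xi_i\phi_i/(1-\phi_i)$:

$$\sum_{i<k}e_i\le\ell_k,\qquad |\log\alpha_i|\le e_i+\log4. \tag{2.8}$$

**Theorem 2.4** Let a perturbed BFGS method satisfy Assumption A, and let $\bar\delta=\limsup k^{-1}\sum_{i<k}\delta_i$.

(a) The R-factor is at most $\sigma e^{\bar\delta/\sigma^2}$. In particular, $x_i\to x_*$ R-linearly if $\bar\delta<\sigma^2\log(1/\sigma)$.

(b) If $\bar\delta=0$, and $\lambda_i=1$ is taken whenever it satisfies (1.4), then convergence is R-superlinear.

**Proof:** We have $\ell_k=\sum_{i<k}\delta_i+o(k)$ and $\|x_k-x_*\|=O(\nu_k)$. Part (a) follows from (2.6) with $\rho=\sigma$.

In (b), $\ell_k=o(k)$. By (2.8), $e_i\to0$ along an index set $J$ of density one. Along $J$ we have $\phi_i\to1/2$ and $\xi_i\to1$, so $\alpha_i\to1$. Since $\lambda_i\ge(1-\beta_2)\alpha_i$, the trial step $\hat s_i=-H_ig_i$ tends to zero along $J$. As $\hat s_i^TG_i\hat s_i=w_i/\alpha_i$, Taylor's theorem gives

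$$f(x_i+\hat s_i)-f(x_i)=-(\tfrac12+o(1))w_i,\qquad \nabla f(x_i+\hat s_i)^T\hat s_i=o(w_i).$$

So the unit step is eventually accepted along $J$, and $\sigma_i\to0$ there. Outside $J$, eventually $|\sigma_i|\le1$. Now (2.6) bounds the R-factor by every $\rho>0$. ∎

Thus $\gamma_i\to1$, at any rate, is enough for (b). Schnabel's Q-superlinear theorem assumes $\sum|\gamma_i-1|<\infty$. For unperturbed BFGS, R-superlinear convergence under weak smoothness assumptions is due to Griewank [5].

We next show that the upper end of Brodlie's interval may be arbitrary.

**Theorem 2.5** Let Assumption A hold, and let $\gamma_i\in[\gamma_{\min},\gamma_{\max}]$ in (1.3), where $0<\gamma_{\min}\le1\le\gamma_{\max}<\infty$. If

$$2(n-1)\log(1/\gamma_{\min})<\sigma^2\log(1/\sigma), \tag{2.9}$$

then $x_i\to x_*$.

**Proof:** Let $\Gamma_k=\prod_{i<k}\gamma_i$, so that

$$\sum_{i<k}|\log\gamma_i|\le\log\Gamma_k+2k\log(1/\gamma_{\min}).$$

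If $\liminf k^{-1}\log\Gamma_k\le0$, then (2.5), (2.6) and (2.9) give $\liminf\nu_k=0$, as required.

Otherwise $\log\Gamma_k\ge2ck$ for some $c>0$ and all large $k$. Call $k$ a record if $\log\Gamma_k-ck$ exceeds all its earlier values. This sequence grows at least linearly and has bounded increments. Hence the records have positive lower density, as in Pliss's lemma.

Since $B_{i+1}\preceq B_i/\gamma_i+LI$, at a record we have

$$\|B_k\|\le\frac{\|B_0\|}{\Gamma_k}+L\sum_{j=1}^k\frac{\Gamma_j}{\Gamma_k}\le\|B_0\|+\frac{L}{1-e^{-c}}.$$

Also $\ell_k=O(k)$. By (2.8), $\alpha_k$ is therefore bounded away from zero along an infinite sequence of records. Along that sequence, (2.1) forces $g_k\to0$. ∎

The sharp estimate comes from evaluating (2.2) at a negative $\tau$. Its use of the determinant is reminiscent of bounds in [8,13].

**Theorem 2.6** Let Assumption A hold, and let $0<\gamma\le\gamma_i\le\bar\gamma<1$ in (1.3). Then the R-factor is at most

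$$(1+\sigma)\gamma^{-(n-1)/2}-1.$$

In particular, (1.5) implies R-linear convergence.

**Proof:** Fix $\rho\in(\sigma,1)$. Let $h_i$ be the largest eigenvalue of $G_iH_i$. By (2.3),

$$h_{i+1}\le(1+o(1))\max\{1,\bar\gamma h_i\},$$

so $\limsup h_i\le1$ and $\{H_i\}$ is bounded. Let $B_i^+$ be the unscaled update of $B_i$. For large $i$ we have $|\sigma_i|\le\rho$, and both $(1+\rho)B_i-G_i$ and $(1+\rho)B_i^+-G_i$ are at least $\rho G_i/2$. Define $N_i>0$ by

$$N_i^2=g_i^T\big((1+\rho)B_i-G_i\big)^{-1}g_i,$$

and define $N_i^+$ in the same way from $(G_i,B_i^+,g_{i+1})$. Put

$$t=\frac{w_i}{(1+\rho)N_i^2}\in(0,1),\qquad a=(1+\rho)\sqrt{\alpha_i}>1.$$

At $\tau=-(1+\rho)$ we have $p/q=-N_i^2$ and $r/q=1-1/t$. Dividing the second equation of (2.2) by the first gives

$$(N_i^+)^2=\Big(1+\frac{\sigma_i^2}{\rho}\Big)\alpha_iw_i-\frac{t}{1-t}N_i^2 .$$

Consequently

$$\Big(\frac{N_i^+}{N_i}\Big)^2\le a^2t-\frac{t}{1-t}=a^2+1-a^2(1-t)-\frac1{1-t}\le(a-1)^2.$$

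Since $B_{i+1}\succeq B_i^+$ and $G_{i+1}-G_i\to0$, it follows that

$$N_{i+1}\le(1+o(1))\big((1+\rho)\sqrt{\alpha_i}-1\big)N_i. \tag{2.10}$$

Let $\eta=(1+\rho)\gamma^{-(n-1)/2}-1$ and $\theta=(1+\eta)/(2\eta)>1/2$. The function $\log((1+\rho)\sqrt\alpha-1)$ is concave in $\log\alpha$. Its tangent at $\alpha=\gamma^{-(n-1)}$, together with (2.4), gives

$$(1+\rho)\sqrt{\alpha_i}-1\le\eta\,(\gamma^{n-1}\alpha_i)^\theta\le\eta\Big(\frac{\det H_{i+1}}{\det H_i}\Big)^\theta.$$

Thus $N_k\le e^{o(k)}\eta^k(\det H_k)^\theta$. Finally,

$$\|g_k\|^2\le(1+\rho)\|B_k\|N_k^2,\qquad \|B_k\|\le\|H_k\|^{n-1}/\det H_k.$$

As $\theta>1/2$ and $H_k$ is bounded, $\|g_k\|\le e^{o(k)}\eta^k$. Now let $\rho$ decrease to $\sigma$. ∎

## 3. Necessary conditions for global convergence of self-scaling methods

In this section $f$ is quadratic and $\gamma_i\equiv\gamma<1$. Conditions (1.4) become

$$2\beta_1-1\le\sigma_i\le\beta_2. \tag{3.1}$$

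We first describe one iteration on $f(x)=\frac12\|x\|^2$. Suppose that $B$ has eigenvalues $z_0<\dots<z_{n-1}$. Call the squared components $\mu_j$ of $g$ along its unit eigenvectors the *masses*, and suppose that all are positive. Let $\zeta_j$ and $\mu_j'$ be the eigenvalues and masses for $P=B-gg^T/w$. The polynomials $\chi(z)=\det(zI-B)$ and $\omega(z)=\det(zI-P)$ satisfy

$$\frac{\omega(z)}{\chi(z)}=1+\frac1w\sum_j\frac{\mu_j}{z-z_j},\qquad \frac{\chi(z)}{\omega(z)}=1-\frac1w\sum_j\frac{\mu_j'}{z-\zeta_j}. \tag{3.2}$$

It follows that $0=\zeta_0<z_0<\zeta_1<z_1<\cdots$, and that

$$\mu_j=\frac{w\,\omega(z_j)}{\chi'(z_j)},\qquad \mu_j'=-\frac{w\,\chi(\zeta_j)}{\omega'(\zeta_j)}>0. \tag{3.3}$$

By Lemma 2.1 and its proof, $\mu_0'=\alpha w$ and $\prod_{j\ge1}\zeta_j=\det B/\alpha$. By (2.3), the next matrix has eigenvalue $1$ with mass $\sigma_i^2\alpha w$. Its other eigenvalues are $\zeta_j/\gamma$, with masses $\mu_j'$, for $j\ge1$.

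**Theorem 3.1** Let $0<\gamma<1$ and $\sqrt{1-\gamma}\le\sigma<1$, and put $\tilde\sigma=\sqrt{\sigma^2-(1-\gamma)}$.

(a) If $0<\eta<1$ and $\eta\le(1+\tilde\sigma)\gamma^{-(n-1)/2}-1$, there is a run on $\frac12\|x\|^2$ with $\|x_{i+1}\|=\eta\|x_i\|>0$ for every $i$.

(b) If (1.6) holds, there is a run on a strictly convex quadratic on $R^n$ with $\inf_i\|g_i\|>0$.

In both cases $\sigma_i$ equals a constant $\hat\sigma$ with $|\hat\sigma|\le\sigma$, and the sign of $\hat\sigma$ can be prescribed.

**Proof:** We construct a state that the iteration reproduces up to contraction and an orthogonal transformation. We then estimate its line search error. For (b) we add one variable, which the method never corrects.

*Construction of the state.* Put $m=n-1$. We seek numbers

$$z_0=1<\gamma z_1<z_1<\gamma z_2<\dots<z_m \tag{3.4}$$

such that, for $1\le j\le m$,

$$\frac{\eta^2\gamma^mz_j^2}{(z_j-1)(\gamma z_j-1)}\prod_{\substack{1\le l\le m\\ l\ne j}}\frac{z_j-\gamma z_l}{\gamma z_j-z_l}=1. \tag{3.5}$$

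We use an energy argument in the manner of Stieltjes [16, §6.7]. Let $\epsilon=\log(1/\gamma)$ and $t_j=\log z_j$. For $t>\epsilon$ define

$$k_0(t)=-\log\big[(1-e^{-t})(1-e^{\epsilon-t})\big],\qquad k_1(t)=\log\frac{1-e^{-\epsilon-t}}{1-e^{\epsilon-t}}.$$

Both functions are positive and integrable on $(\epsilon,\infty)$, and both tend to $+\infty$ at $\epsilon$. Taking logarithms turns (3.5) into

$$c_j=k_0(t_j)+\sum_{1\le l<j}k_1(t_j-t_l)-\sum_{l>j}k_1(t_l-t_j),$$

where $c_j=2\log(1/\eta)+2(m-j)\epsilon>0$. These are the stationarity equations of

$$\sum_{j=1}^m\Big(c_jt_j+\int_{t_j}^\infty k_0\Big)+\sum_{1\le l<j\le m}\int_{t_j-t_l}^\infty k_1 .$$

This function is continuous and coercive on the set defined by $t_1\ge\epsilon$ and $t_{j+1}-t_j\ge\epsilon$. At every boundary point, its derivative in the inward direction $(1,2,\dots,m)$ is $-\infty$. Its minimum is therefore interior, which gives (3.4) and (3.5).

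Set $B=\operatorname{diag}(z_0,\dots,z_m)$ and $\omega(z)=z\prod_{j\ge1}(z-\gamma z_j)$. Choose $g=x_0$ with masses $\mu_j=\omega(z_j)/\chi'(z_j)$, which are positive by (3.4). Partial fractions give

$$\omega(z)/\chi(z)=1+\sum_j\mu_j/(z-z_j).$$

Setting $z=0$ shows that $w=1$. Thus $\omega$ is the characteristic polynomial of $P$, and $\zeta_j=\gamma z_j$ for $j\ge1$. It follows that $\alpha=\gamma^{-m}$.

By (3.3), the left side of (3.5) is $\eta^2\mu_j/\mu_j'$. Define $\hat\sigma$, with either sign, by $\hat\sigma^2\alpha=\eta^2\mu_0$. The step $\lambda=(1-\hat\sigma)\alpha$ then reproduces every eigenvalue and multiplies every mass by $\eta^2$. Hence

$$x_1=\eta Ux_0,\qquad H_1=UH_0U^T \tag{3.6}$$

for some orthogonal $U$. By invariance, $x_i=\eta^iU^ix_0$ for all $i$.

*The line search error.* For $0<z<1$ put

$$X=-\eta^2\frac{\omega(z)}{\chi(z)}=\frac{\eta^2z}{1-z}\prod_{j\ge1}\frac{\gamma z_j-z}{z_j-z},$$

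$$Y=-\gamma\frac{\chi(\gamma z)}{\omega(\gamma z)}=\frac{1-\gamma z}{z}\prod_{j\ge1}\frac{z_j-\gamma z}{\gamma(z_j-z)}.$$

Both are positive. By (3.2), the poles at $z_1,\dots,z_m$ cancel in their sum, leaving

$$X+Y=\frac\alpha z+\frac{\hat\sigma^2\alpha}{1-z}-\eta^2-\gamma. \tag{3.7}$$

Since $(z_j-z/\gamma)(z_j-\gamma z)\le(z_j-z)^2$, we also have

$$XY\le\eta^2\frac{1-\gamma z}{1-z}.$$

The ratio $X/Y$ runs from $0$ to $\infty$, so we may choose $z$ with $X=Y$. At this point,

$$X+Y\le2\eta\sqrt{1+\frac{(1-\gamma)z}{1-z}}\le2\eta+\frac{\alpha(1-\gamma)}{1-z}.$$

Together with (3.7), this gives

$$\alpha\Big[\frac1z+\frac{\hat\sigma^2-(1-\gamma)}{1-z}\Big]\le(1+\eta)^2.$$

If $|\hat\sigma|>\sigma$, the Cauchy–Schwarz inequality shows that the left side exceeds $\gamma^{-m}(1+\tilde\sigma)^2$. This contradicts the hypothesis on $\eta$, and (a) is proved.

*Adding a variable.* Under (1.6), part (a) applies in dimension $n-1$ with any $\eta\in(\sqrt\gamma,1)$. Write the resulting initial state as $(u_0,K_0)$, and keep its $U$ and $\hat\sigma$. Its exact step length is $\gamma^{-(n-2)}$. Consider

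$$f_\varepsilon(u,v)=\tfrac12\|u\|^2+v+\tfrac12\varepsilon v^2,\qquad (u,v)\in R^{n-1}\times R.$$

Given $(u,H,\varepsilon)$ with $H$ symmetric, perform one iteration on $f_\varepsilon$ from $(u,0)$, using

$$\lambda=(1-\hat\sigma)\alpha,\qquad \alpha=\frac{g^THg}{g^TH\,\nabla^2f_\varepsilon\,Hg}.$$

Call the new point $(u',v')$ and the new matrix $H'$. Put $c=1+\varepsilon v'$ and $T=\operatorname{diag}(\eta U,\eta^2/c)$.

The substitution $x=(0,v')+T\tilde x$ turns $f_\varepsilon$ into a constant plus $\eta^2f_{\tilde\varepsilon}$, where $\tilde\varepsilon=\eta^2\varepsilon/c^2$. By affine invariance, the whole run is therefore represented by iterating

$$\Phi(u,H,\varepsilon)=\big(\eta^{-1}U^Tu',\ \eta^2T^{-1}H'T^{-T},\ \eta^2\varepsilon/c^2\big).$$

This rational map is smooth near $Z_*=(u_0,\operatorname{diag}(K_0,0),0)$. By (3.6), it fixes $Z_*$.

By (2.4), which extends as a rational identity, $\Phi$ multiplies $\det H$ by $c^2\eta^{-2}\gamma^{n-1}\alpha$. At $Z_*$ this factor equals $\gamma/\eta^2$. The functions $\det H$ and $\varepsilon$ vanish at $Z_*$ and have independent differentials there. These differentials are left eigenvectors of $\Phi'(Z_*)$, with eigenvalues $\gamma/\eta^2<1$ and $\eta^2<1$.

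Let $E$ be the invariant subspace of $\Phi'(Z_*)$ belonging to the eigenvalues inside the unit circle, and let $\Pi_E$ be the spectral projection onto it. The two differentials vanish on $\ker\Pi_E$, so they are independent on $E$. Choose $a\in E$ on which both are positive.

We now apply the Lyapunov–Perron argument. Take $\theta<1$ above the spectral radius on $E$, and norm sequences by $\sup_i\theta^{-i}\|Z_i-Z_*\|$. The map

$$(Z_i)\longmapsto\big(\Pi_E(Z_0-Z_*),\ (Z_{i+1}-\Phi(Z_i))_{i\ge0}\big)$$

is $C^1$ near the constant sequence. Its derivative there is invertible, since the linear recurrence can be solved forward on $E$ and backward on $\ker\Pi_E$. For small $t>0$, the inverse function theorem gives an orbit with

$$Z_0=Z_*+ta+o(t),\qquad \|Z_i-Z_*\|=O(t\theta^i).$$

On this orbit $\varepsilon_0>0$ and $\det H_0>0$. The leading block of $H_0$ is close to $K_0$, so $H_0$ is positive definite. We thus have a run on the strictly convex quadratic $f_{\varepsilon_0}$.

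At its $k$-th iterate, $\partial f_{\varepsilon_0}/\partial v$ is the product of the first $k$ values of $c$. These values are $1+O(t\theta^i)$, so for small $t$ the product is bounded away from zero. ∎

**Corollary 3.2** Fix $\beta_1,\beta_2$, and let $\sigma=\max\{\beta_2,1-2\beta_1\}$. Let $\gamma_*(n)$ be the supremum of the constant factors below 1 for which some run satisfying Assumption A fails to converge to $x_*$. Then

$$\lim_{n\to\infty}\gamma_*(n)^n=\Big(\frac{1+\sigma}2\Big)^2.$$

The same holds for the strong Wolfe conditions, with $\sigma=\beta_2$.

**Proof:** Theorem 2.6 gives the upper bound. For the lower bound, fix $0<\theta<((1+\sigma)/2)^2$ and put $\gamma=\theta^{1/n}$. Then $\tilde\sigma\to\sigma$, so Theorem 3.1(b) applies for large $n$. To satisfy (3.1), take $\hat\sigma>0$ if $\sigma=\beta_2$, and $\hat\sigma<0$ otherwise. ∎

Thus Brodlie's statement is false. Together with Theorem 2.5, the corollary shows that the admissible size of $1-\gamma_{\min}$ under Assumption A has exact order $1/n$.

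The corollary also limits Theorem 2.4(a). No dimension-independent tolerance for $\bar\delta$ can exceed $2\log(2/(1+\sigma))$. The ratio of this number to our tolerance $\sigma^2\log(1/\sigma)$ tends to 1 as $\sigma\to1$.

The starts in Theorem 3.1 are special. The next theorem applies to almost every start with $H_0\preceq(\nabla^2f)^{-1}$.

**Theorem 3.3** Let $f$ be quadratic with positive definite Hessian $A$. Suppose that $0<\underline\sigma\le|\sigma_i|<1$ for all $i$, and that $\gamma^n<\underline\sigma^2$. Suppose also that the eigenvalues of $H_0A$ are distinct and at most 1, and that $x_0-x_*$ has a nonzero component along each eigenvector. Then $\inf_i\|x_i-x_*\|>0$.

**Proof:** Take $A=I$ and $x_*=0$. By the description following (3.3), every $B_i$ has distinct eigenvalues, all at least 1, and positive masses.

We first show that $\sum_i\det H_i<\infty$. In the notation of (2.3), $\Pi g_{i+1}=g_i-\alpha_iH_ig_i$. Since $H_i\preceq I$ and $g_i^TH_i^2g_i=w_i/\alpha_i$,

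$$(\Pi g_{i+1})^TH_i(\Pi g_{i+1})=-w_i+\alpha_i^2g_i^TH_i^3g_i\le(\alpha_i-1)w_i.$$

The eigenvalue 1 of $H_{i+1}$ has mass $\sigma_i^2\alpha_iw_i$. Therefore

$$1\le\alpha_{i+1}=\frac{g_{i+1}^TH_{i+1}g_{i+1}}{g_{i+1}^TH_{i+1}^2g_{i+1}}\le1+\frac{\gamma}{\underline\sigma^2}\Big(1-\frac1{\alpha_i}\Big).$$

The right side is a bounded increasing function of $\alpha_i\ge1$, and its fixed point equation has roots $1$ and $\gamma/\underline\sigma^2$. Hence $\limsup\alpha_i\le\max\{1,\gamma/\underline\sigma^2\}$. By (2.4), $\det H_i$ tends to zero geometrically.

Next we use the weights $1/(\mu_j\chi'(z_j)^2)$, which also occur in the theory of Jacobi matrices [2]. Define

$$\psi(z)=z^{2n-2}\prod_{l\ge1}(1-\gamma^l/z)^{-2},\qquad W=\sum_j\frac{\psi(z_j)}{\mu_j\,\chi'(z_j)^2}.$$

The function $\psi$ is analytic for $|z|>\gamma$, and $\psi(z)\ge z^{2n-2}$ for $z\ge1$. Since $\sum_jz_j^{n-1}/\chi'(z_j)=1$, the Cauchy–Schwarz inequality gives

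$$\|g\|^2\,W\ge1. \tag{3.8}$$

It remains to bound $W$ along the run. Below, $C$ depends only on $n$, $\gamma$ and $\underline\sigma$. Put

$$W'=\sum_{j\ge1}\frac{\psi(\zeta_j)}{\mu_j'\,\omega'(\zeta_j)^2}.$$

By (3.3), $W-W'$ is the sum of the residues of $\psi/(w\chi\omega)$ outside the circle $|z|=\sqrt\gamma$. This function is $O(z^{-2})$ at infinity, so the sum can be evaluated by integrating over that circle. On the circle,

$$|\chi|\ge\frac{\det B}{C},\qquad |\omega|\ge\frac{\det B}{C\alpha}.$$

Hence $|W-W'|\le C\alpha/(w(\det B)^2)$.

Let $\chi_+$ be the characteristic polynomial of the next matrix. For $j\ge1$,

$$\chi_+'(\zeta_j/\gamma)=\gamma^{1-n}(1-\gamma/\zeta_j)\,\omega'(\zeta_j),$$

$$\psi(\zeta_j/\gamma)=\gamma^{2-2n}(1-\gamma/\zeta_j)^2\,\psi(\zeta_j).$$

So the eigenvalues $\zeta_j/\gamma$ contribute exactly $W'$ to the next value of $W$. The eigenvalue 1 contributes

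$$\frac{\psi(1)}{\sigma_i^2\alpha w\prod_{j\ge1}(\zeta_j/\gamma-1)^2}\le\frac{C\alpha}{w(\det B)^2}.$$

By (3.8) and $B\succeq I$, we have $1/w\le\|B\|/\|g\|^2\le W\det B$. Using (2.4), we obtain

$$W_{i+1}\le(1+C\det H_{i+1})\,W_i.$$

Thus $\{W_i\}$ is bounded, and (3.8) completes the proof. ∎

For instance, steps of half the exact length satisfy the strong Wolfe conditions whenever $\beta_2\ge1/2$. With these steps, all the starts in Theorem 3.3 fail if $n=2$ and $\gamma<1/2$. They also fail if $\gamma=0.99$ and $n\ge138$.

## 4. Relation of Brodlie's statement to the accuracy of the line search

With exact line searches, self-scaling methods terminate on quadratics whatever the factors are [11]. We show that enough of this property survives on general functions to support Brodlie's statement. Unlike in Corollary 3.2, the line search tolerance is now chosen after the dimension.

**Theorem 4.1** Given $n$, $0<\gamma_{\min}\le\gamma_{\max}<\infty$ and $\eta>0$, there is a $\sigma>0$ with the following property. Every run of (1.2)–(1.3) satisfying Assumption A with this $\sigma$, and with $\gamma_i\in[\gamma_{\min},\gamma_{\max}]$, has R-factor at most $\eta$. In particular, if $\sigma_i\to0$, convergence is R-superlinear.

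**Proof:** Let $p_i,q_i,V_i$ be formed from $(G_i,B_i,g_i)$. Choose $C$, depending only on $n$ and the interval, such that $\delta_i\le C-1$. By (2.7), (2.8) and Lemma 2.2, for large $i$ and $k$,

$$V_{i+1}\le2e^CV_i,\qquad \sum_{i<k}e_i\le Ck. \tag{4.1}$$

Divide the iterations into blocks of length $n$. Call a block good if $e_j\le4nC$ throughout it. For large $k$, at least $k/(2n)$ good blocks precede iteration $k$.

We claim that for each $\epsilon\in(0,1)$ there is a $\sigma>0$ such that $V_{i+n}\le\epsilon V_i$ on every good block where $|\sigma_j|$ and $d(G_j,G_{j+1})$ are at most $2\sigma$. The claim and (4.1) give

$$\limsup V_k^{1/k}\le2e^C\epsilon^{1/(2n)}.$$

Since $\|x_k-x_*\|^2=O(V_k)$, this proves the theorem.

Suppose the claim is false. Then there is a sequence of good blocks, each indexed from $0$ to $n$, with $V_n>\epsilon V_0$ and with all $\sigma_j$ and $d(G_j,G_{j+1})$ tending to zero. Within each block, divide the $p_j$ by $p_0(1)$ and the $q_j$ by $q_0(1)$. Equations (2.2) remain valid if we multiply each $w_j$ by $q_0(1)/p_0(1)$.

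The following numbers now lie between positive constants:

- $\gamma_j$, $\phi_j$, $1-\phi_j$ and $\alpha_j$, by the hypotheses and (2.8);
- $p_j(1)$, by the first inequality of (4.1) and $V_n>\epsilon V_0$;
- $q_j(1)$, by $q^+(1)=2(1-\phi)q(1)$ and Lemma 2.2;
- $w_j=p_j(1)/(\phi_jq_j(1))$.

The polynomials have nonnegative coefficients. We may therefore pass to a subsequence along which all these numbers and polynomials converge.

Update (1.3) is the BFGS update of $B_j/\gamma_j$, whose polynomials are $p_j(\tau/\gamma_j)$ and $q_j(\tau/\gamma_j)$. By Lemma 2.2, the change from $G_j$ to $G_{j+1}$ disappears in the limit. Thus (2.2), with $\hat\sigma=0$, shows that the limits satisfy

$$\begin{pmatrix}p_{j+1}(\tau)\\q_{j+1}(\tau)\end{pmatrix}=(1+\tau)\,M_j(\tau)\begin{pmatrix}p_j(\tau/\gamma_j)\\q_j(\tau/\gamma_j)\end{pmatrix}$$

for certain polynomial matrices $M_j$. By induction, $p_j$ and $q_j$ have a common factor of degree $j$. But $\deg p_n\le n-1$, so $p_n=0$. This contradicts $p_n(1)\ge\epsilon$. ∎

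## 5. Relation of this analysis to the scalings used in practice

The factors in Theorems 2.5 and 4.1 may be chosen adaptively. Under Assumption A, any scaling rule therefore becomes globally convergent when its values are clipped to an interval satisfying (2.9). With asymptotically exact line searches, any compact positive interval will do, and convergence is R-superlinear. This covers clipped versions of all the Oren–Luenberger choices.

The examples of Section 3 use constant factors, so they do not conflict with the theorem of Nocedal and Yuan [10]. They show that a fixed lower safeguard $\gamma_{\min}<1$ cannot by itself guarantee convergence in every dimension.

Schnabel [14] also discusses scaling at the first iteration only. In the global complexity bounds of [6,7], the trace of $B_0$ appears, so an $H_0$ that is too small by a large factor $K$ contributes a term proportional to $K$. In Theorem 2.3, such a factor adds at most $n\log K$ to $\ell_k$. The following consequence illustrates this.

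Recall that $f\in C^3$ is self-concordant if

$$|D^3f(x)[h,h,s]|\le2\,(h^T\nabla^2f(x)h)\,(s^T\nabla^2f(x)s)^{1/2} \tag{5.1}$$

for all $x,h,s$. This is equivalent to the usual definition [9].

**Corollary 5.1** Let $f$ be self-concordant on $R^n$, with positive definite Hessian and $\Delta=f(x_0)-\inf f<\infty$. Let $0<\epsilon<1$. The BFGS method with strong Wolfe steps has $\nu_k\le\epsilon\nu_0$ whenever

$$k\ge C\big(n+d(B_0,\nabla^2f(x_0))+n^2\Delta+\log(1/\epsilon)\big),$$

where $C$ depends only on $\beta_1$ and $\beta_2$.

**Proof:** By (5.1) and the Cauchy–Schwarz inequality, $\log(h^T\nabla^2f\,h)$ varies by at most $2(s_i^Ty_i)^{1/2}$ along step $i$, for every $h\ne0$. Hence

$$d(A_i,G_i)+d(G_i,A_{i+1})\le4n(s_i^Ty_i)^{1/2}.$$

The strong Wolfe conditions give $s_i^Ty_i\le2(f(x_i)-f(x_{i+1}))/\beta_1$. Therefore

$$\ell_k\le d(B_0,A_0)+4n\sqrt{2k\Delta/\beta_1}.$$

Apply (2.6) with $\rho=\beta_2$. ∎

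## 6. Summary and concluding remarks

Schnabel's doubt was justified: bounded scaling factors need not preserve Powell's theorem, even on quadratics. For constant factors under Assumption A, the critical value satisfies $\gamma^n\to((1+\sigma)/2)^2$. Under the same assumption, Brodlie's statement is correct when $\gamma_{\min}$ is within a suitable multiple of $1/n$ of 1, or when the line search is sufficiently accurate. Theorem 2.4 extends this stability to arbitrary relative perturbations of the update, with a tolerance that does not depend on the conditioning of $f$.

Two questions remain. We have determined the exact asymptotic constant only for factors that stay below some $\bar\gamma<1$. When factors on both sides of 1 are allowed, we have determined only the order $1/n$. Also, our convergence theorems require a positive definite Hessian, and we do not know how much scaling can be tolerated when the Hessian at the solution is singular.
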